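# Off-Policy Control with Linear Features in Time Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a near-optimal policy can be computed efficiently from off-policy data when the linear features are only required to approximate the optimal action-value function. We assume neither Bellman completeness nor that the projected Bellman equation has a unique solution. The data satisfy the concentrability condition under which Xie and Jiang (2021) obtained polynomial sample complexity by exhaustive search. For every fixed concentrability coefficient, our algorithm runs in time polynomial in the dimension, the effective horizon and the inverse accuracy. For light-tailed features and a fixed number of actions, it is quasi-polynomial in all parameters. The reason is that Q-iteration is a contraction outside a subspace whose dimension depends on neither the discount factor nor the number of features. A saddle-point step in the style of gradient TD lets us find the relevant part of this subspace. For episodic problems with an action-gap condition, we also give an algorithm that is polynomial in all parameters.

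## 1 INTRODUCTION

Learning to act well from another policy's data, with function approximation, is one of the oldest aims of reinforcement learning (RL). Q-learning can diverge on this task (Baird, 1995), and gradient temporal difference (GTD) methods were designed to restore stability (Sutton et al., 2009; Maei et al., 2010). Liu et al. (2015) recast GTD as a stochastic gradient method for a saddle-point problem and derived finite-sample bounds. Their off-policy bound concerns a fixed target policy. It also needs a non-singular projected Bellman equation and a matrix inequality that keeps the behavior and target policies close. A more basic question remains. *If the features can represent the optimal action values and the data cover the dynamics, can a good policy be computed efficiently?*

Xie and Jiang (2021) answered the statistical half of this question. Their algorithm, BVFT, enumerates the function class, which takes time exponential in the number $d$ of features. Avoiding the enumeration is difficult because **1)** the projected Bellman equation may have wrong solutions even when the features are exact; **2)** the Bellman operator contracts only by a factor $\gamma$, so a small relative error in each backup can grow exponentially with the horizon $H=1/(1-\gamma)$; and **3)** the maximum over actions makes the equation nonlinear, so its linearization at the current iterate need not reveal where the error lies.

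Our main contribution is Theorem 1. It gives an algorithm whose running time is polynomial in $d$, $H$, the inverse accuracy and the conditioning of the features, with an exponent that depends only on the concentrability coefficient $C$. To our knowledge, this is the first such guarantee for off-policy control under realizability alone. It tolerates approximation error, with a factor that does not depend on $d$. For light-tailed features and a fixed number of actions, the exponent is polylogarithmic in $C$. Theorem 2 removes $C$ from the exponent altogether in episodic problems with an action-gap condition.

## 2 PRELIMINARIES

Consider a Markov decision process with a finite but arbitrarily large state space $\mathcal S$, a finite action set $\mathcal A$, transition kernel $P$, random rewards in $[0,1]$, discount factor $\gamma<1$ and initial distribution $\xi_0$. We write $x=(s,a)$. For a function $f$ on $\mathcal S\times\mathcal A$, let
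$$V_f(s)=\max_a f(s,a),\qquad Tf(x)=\mathbb E[r+\gamma V_f(s')\mid x].$$
The optimal action-value function $Q^*=TQ^*$ takes values in $[0,H]$, and $V^*=V_{Q^*}$. The TD error of $f$ on a sample is $\delta(f)=r+\gamma V_f(s')-f(x)$.

The data are independent samples $(x,r,s')$ with $x\sim\mu$. Here $\mu(s,a)=\xi(s)\pi_b(a|s)$, and neither the state distribution $\xi$ nor the behavior policy $\pi_b$ is known. We denote the law of $s'$ by $\xi'$. We write $\|\cdot\|_p$ for the $L_p(\mu)$ norm, $\|\cdot\|_{\xi'}$ for the $L_2(\xi')$ norm, and $|\cdot|$ for the Euclidean norm.

The learner can evaluate features $\phi(x)\in\mathbb R^d$. Let $Q_\theta=\phi^\top\theta$, $V_\theta=V_{Q_\theta}$, $\delta(\theta)=\delta(Q_\theta)$ and $\Sigma=\mathbb E[\phi\phi^\top]$. The approximation error is
$$\epsilon_0=\min_\theta\|Q_\theta-Q^*\|_\infty ,$$
and $\theta^*$ denotes a minimizer. The learner does not know $\epsilon_0$. Running time counts arithmetic operations, and a singular value decomposition costs a polynomial in the size of the matrix.

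### 2.1 THE PROJECTED BELLMAN EQUATION

The expected Q-learning update with unit step size is
$$G(\theta)=\theta+\mathbb E[\delta(\theta)\phi(x)].$$
Q-learning, fitted Q-iteration, LSTD and the GTD family all seek a fixed point of $G$, or of its analogue for a fixed policy.

Finding one is not enough. Following Tsitsiklis and Van Roy (1996), take two states with features $1$ and $2$, one action and zero rewards, and let both states move to the second. With $\xi$ uniform and $\gamma=5/6$, every $\theta$ is a fixed point of $G$, although only $\theta=0$ is correct. This example has $C=2$ in Assumption 1 below.

### 2.2 RELATED WORK

Efficient methods for off-policy control have relied on more than realizability. Typical conditions are a small inherent Bellman error (Munos and Szepesvári, 2008), non-expansive approximators (Gordon, 1995; Wang, 2026), or realizable density ratios (Zhan et al., 2022). The polynomial-time online algorithm of Fan (2026) assumes Bellman completeness. Tkachuk et al. (2024) assume that the value function of every policy is linear, and leave computation open.

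Some strong form of coverage is necessary. Realizability is statistically insufficient under feature coverage (Wang et al., 2021) and under ordinary concentrability (Foster et al., 2022). In the online setting, linear optimal values lead to computationally hard problems (Kane et al., 2022). The closest work is Xie and Jiang (2021). We use their coverage assumption, and our final selection step is a variant of their pairwise tournament.

Several tools come from elsewhere. Treating the few unstable modes of an iteration separately is the recursive projection method of Shroff and Keller (1993). Enumerating a top eigenspace appears in Arora et al. (2010). Finding a subspace from the conditional mean of the covariates is inverse regression (Li, 1991). Replacing a nonlinearity by a polynomial is standard in agnostic learning (Kalai et al., 2008). Our saddle-point step uses localizing matrices (Lasserre, 2001), and its purpose resembles that of the misspecified regression of Amortila et al. (2024). What is new is that these tools can be applied to the Bellman equation at a relative accuracy that does not depend on $\gamma$.

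## 3 SADDLE-POINT FORMULATION AND TEST FUNCTIONS

Suppose we hold a parameter $\theta$ and a radius $\sigma$ with $|\theta-\theta^*|\le\sigma$. This section defines the two operations that will halve the radius. The parameters $\kappa,m,k$ are set in Section 4.

### 3.1 FLATTENING THE ERROR

The error $Q_\theta-Q_{\theta^*}$ may be small on average and very large on rare states. The first operation controls its high moments. Define
$$\psi(x)=(1,\phi(x))^{\otimes k},\qquad e(v)=\frac{\delta(\theta)}{\sigma}-\phi(x)^\top v,\qquad M_\pm(v)=\mathbb E\big[(\pm e(v)-2\kappa)\,\psi\psi^\top\big],$$
and consider
$$\min_{|v|\le1}\ \max_{Y_\pm\succeq0,\ \|Y_\pm\|_F\le1}\ \Big(\mathcal L(v,Y)=\langle Y_+,M_+(v)\rangle+\langle Y_-,M_-(v)\rangle\Big).\tag{1}$$
The function $\mathcal L$ is affine in each argument, and a single sample gives an unbiased estimate $g_t$ of $(\nabla_v\mathcal L,-\nabla_Y\mathcal L)$.

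We solve (1) by the projected and averaged iteration that Liu et al. (2015) use for GTD. Writing $z=(v,Y)$ and $\Pi$ for the projection onto the feasible set, let
$$z_1=0,\qquad z_{t+1}=\Pi\Big(z_t-\frac{g_t}{\Gamma\sqrt n}\Big),\qquad(\bar v,\bar Y)=\frac1n\sum_{t=1}^nz_t.\tag{2}$$
Its error is $\mathrm{Err}=\max_Y\mathcal L(\bar v,Y)-\min_v\mathcal L(v,\bar Y)\ge0$. The *flattened* parameter is $\theta^\flat=\theta+\sigma\bar v$. The following bound is standard (Nemirovski et al., 2009).

**Lemma 1.** *If $|g_t|\le\Gamma$ always, then $\mathbb E[\mathrm{Err}]\le4\Gamma/\sqrt n$.*

*Proof.* Feasible points have $|z|^2\le3$. Telescoping $|z_t-z|^2$ therefore gives $\sum_t\langle g_t,z_t-z\rangle\le2\Gamma\sqrt n$. Let $\bar g_t$ be the conditional mean of $g_t$. Since $\mathcal L$ is affine in each argument,
$$\sum_t\langle\bar g_t,z_t-z\rangle=n\big(\mathcal L(\bar v,Y)-\mathcal L(v,\bar Y)\big).$$
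Finally, $\sum_t\langle\bar g_t-g_t,z_t\rangle$ has mean zero, and $\mathbb E\max_z\langle\sum_t(g_t-\bar g_t),z\rangle\le\Gamma\sqrt{3n}$. ∎

### 3.2 POLYNOMIAL TEST FUNCTIONS

The second operation builds functions whose span nearly contains the unknown difference $V_{\theta^*}-V_{\theta^\flat}$. For a state $s$ and $z\in\mathbb R^{\mathcal A}$, let
$$F_s(z)=\max_a\Big(\frac{Q_{\theta^\flat}(s,a)}{16\kappa\sigma}+z_a\Big)-\frac{V_{\theta^\flat}(s)}{16\kappa\sigma}.$$
This function is known to the learner, vanishes at $0$, and is $1$-Lipschitz in the maximum norm. Its Bernstein polynomial is
$$B_s(z)=\sum_{i\in\{0,\dots,m\}^{\mathcal A}}F_s\Big(\frac{2i}m-\mathbf 1\Big)\prod_a\binom m{i_a}\Big(\frac{1+z_a}2\Big)^{i_a}\Big(\frac{1-z_a}2\Big)^{m-i_a}.$$
Substituting $z_a=\phi(s,a)^\top u$ gives a polynomial in $u\in\mathbb R^d$ of degree at most $m|\mathcal A|\le k$. Let $\chi(s)$ be its coefficient vector, so that
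$$B_s\big((\phi(s,a)^\top u)_a\big)=\chi(s)^\top c(u),\tag{3}$$
where $c(u)$ lists the monomials in $u$ of degree at most $k$.

## 4 FINITE-SAMPLE ANALYSIS

We first state the algorithm, then the assumptions, and then the performance bounds.

### 4.1 THE DEFLATED Q-ITERATION ALGORITHM

The inputs are an accuracy $\epsilon$ and a failure probability $\beta$, both in $(0,1/2)$, and the constants $C,\Lambda,\kappa$ of Section 4.2. Set
$$\eta=\frac1{160\kappa},\quad m=\Big\lceil\frac{1+2\ln(2|\mathcal A|)}{\eta^2}\Big\rceil,\quad k=m|\mathcal A|+\lceil\log_2C\rceil,\quad D=\Big\lceil\frac{16\kappa^2}{\eta^2}\Big\rceil,$$
$$\tau=\frac{\epsilon}{22CH^2},\quad J=\Big\lceil\log_2\frac{3H}\tau\Big\rceil,\quad \Gamma=\frac{25\kappa H}{\tau}(1+\Lambda^2)^{2k},\quad n=\Big\lceil\Big(\frac{2^{15}\kappa\Gamma J}{\tau}\Big)^2\Big\rceil.$$
The degree $k$ and the rank $D$ do not depend on $d$, $\gamma$ or $\epsilon$.

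For a subspace $U$ of dimension $D'\le D$, fix an orthonormal basis. Let $\mathcal N(U)$ be the set of points of norm at most $5/4$ in the cubic lattice of spacing $1/(2\sqrt{D'})$. Every point of the unit ball of $U$ is within $1/4$ of $\mathcal N(U)$. A volume comparison gives $|\mathcal N(U)|\le(3\sqrt{2\pi e})^{D'}\le13^D$.

**Algorithm 1: Expand$(\theta,\sigma)$**

1. Run (2) on $n$ samples to obtain $\theta^\flat$, and define $\chi$ by (3).
2. On $n$ new samples, compute the empirical versions $\hat h,\hat N,\hat K$ of
$$h=\mathbb E[\delta(\theta^\flat)\phi(x)],\qquad N=\mathbb E[\phi(x)\chi(s')^\top],\qquad K=\mathbb E[\chi(s')\chi(s')^\top].$$
3. Let $U$ be spanned by the top $\min(D,d)$ left singular vectors of $W=\hat N(\hat K+I)^{-1/2}$.
4. Return the children $\Pi_{U^\perp}(\theta^\flat+\hat h)+\Pi_U\theta+\sigma w$ for all $w\in\mathcal N(U)$.

In words, the algorithm takes a Q-learning step outside $U$ and tries all possibilities inside $U$.

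**Algorithm 2: Deflated Q-Iteration**

1. Compute the empirical version $\hat\Sigma$ of $\Sigma$ on $n$ samples, and replace $\phi$ by $(\frac{399}{400}\hat\Sigma^{-1})^{1/2}\phi$. If $\hat\Sigma$ is singular, keep $\phi$.
2. Grow a tree with root $\theta=0$. For $j=0,\dots,J-1$, expand every node on level $j$ with radius $\sigma_j=3H2^{-j}$. The nodes of one level share $2n$ fresh samples.
3. Run steps 1 and 2 independently $\lceil\log_2(2/\beta)\rceil$ times, each time starting from the original features. Let $\mathcal F$ contain $Q_\theta$, clipped to $[0,H]$, for every node $\theta$ of every tree.
4. Let $\mathcal W=\{\pm(f-f'-t)_+: f,f'\in\mathcal F,\ t\in\tau\mathbb Z\cap[0,H+\tau]\}$. On $O\big(H^4\tau^{-4}\ln(|\mathcal F||\mathcal W|/\beta)\big)$ fresh samples, compute
$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{w\in\mathcal W}\ \hat{\mathbb E}\big[w(x)\delta(f)-\tfrac14w(x)^2\big].$$
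5. Output $\hat f$ and its greedy policy $\hat\pi$.

### 4.2 ASSUMPTIONS

**Assumption 1 (Coverage).** *There are constants $C_{\mathcal S},C_{\mathcal A}$ such that $\pi_b(a|s)\ge1/C_{\mathcal A}$, $P(s'|x)\le C_{\mathcal S}\,\xi(s')$ and $\xi_0(s)\le C_{\mathcal S}\,\xi(s)$ for all arguments. We put $C=C_{\mathcal S}C_{\mathcal A}$.*

This is the condition of Xie and Jiang (2021), often called pushforward concentrability. For example, $C$ is bounded if every transition law is a mixture of a bounded number of unknown distributions, $\xi$ is their average, and $\pi_b$ is uniform on a bounded number of actions.

We call a distribution $\lambda$ on $\mathcal S$ *covered* if $\lambda\le C_{\mathcal S}\xi$. Each $P(\cdot|x)$, the law $\xi'$, and the discounted state distribution of every policy are covered.

**Assumption 2 (Features).** *Each feature is bounded by $L$ in absolute value, and $\Sigma\succeq\nu I$ with $\nu>0$. We put $\Lambda=L\sqrt{d/\nu}$.*

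Since $\nu\le L^2$, we have $\Lambda\ge\sqrt d$.

**Definition 1 (Tail parameter).** *Let $\kappa\in[1,\sqrt C]$ be any number such that, for some $p\ge2$,*
$$C^{1/p}\|Q_u\|_p\le\kappa\|Q_u\|_2\quad\text{for all }u\in\mathbb R^d.\tag{4}$$

This is not an extra assumption, because $\kappa=\sqrt C$ always works with $p=2$.

An invertible linear change of features affects neither $\kappa$ nor $\epsilon_0$. The lemmas and propositions below are stated in the coordinates produced by step 1 of Algorithm 2, on the event that
$$0.99\,I\preceq\Sigma\preceq I,\qquad|\phi(x)|\le\Lambda\ \text{ for all }x.\tag{5}$$

### 4.3 FINITE-SAMPLE PERFORMANCE BOUNDS

The analysis rests on the observation that the next state carries little information about the current features. Let $\bar\phi(s')=\mathbb E[\phi(x)\mid s']$.

**Lemma 2.** *Let $\lambda$ be covered. Then*

*(a) $\mathbb E_{s\sim\lambda}\max_a|f(s,a)|^q\le C\|f\|_q^q$ for all $f$ and all $q\ge1$;*

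*(b) $\|V_\theta-V_{\theta'}\|_{L_2(\lambda)}\le\kappa|\theta-\theta'|$, and hence $\|TQ_\theta-TQ_{\theta'}\|_\infty\le\kappa|\theta-\theta'|$;*

*(c) $\mathbb E|\bar\phi(s')|^2\le\kappa^2$.*

*Proof.* See Appendix A. ∎

**Proposition 1.** *There is a subspace $U^*$ of dimension at most $D$ such that, for all $\theta,\theta'$,*
$$|\Pi_{U^{*\perp}}(G(\theta)-G(\theta'))|\le\big(0.01+\kappa^2/\sqrt D\big)|\theta-\theta'|.$$

*Proof.* We have
$$G(\theta)-G(\theta')=(I-\Sigma)(\theta-\theta')+\gamma\,\mathbb E\big[\phi(x)(V_\theta-V_{\theta'})(s')\big].\tag{6}$$
In the last term, $\phi(x)$ may be replaced by $\bar\phi(s')$. Let $U^*$ be spanned by the top $\min(D,d)$ eigenvectors of $\mathbb E[\bar\phi\bar\phi^\top]$. By Lemma 2(c), every unit vector $w\perp U^*$ has $\|w^\top\bar\phi\|_{\xi'}\le\kappa/\sqrt D$. The Cauchy–Schwarz inequality and Lemma 2(b) finish the proof. ∎

Proposition 1 is not yet an algorithm, because $\bar\phi$ is an unknown function on a huge state space and has no parametric form. The next three results show that the computable subspace $U$ can replace $U^*$ at the current iterate. Call $(\theta,\sigma)$ *good* if $|\theta-\theta^*|\le\sigma$ and $\epsilon_0\le\sigma/100$. For a good pair, put
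$$u=\frac{\theta^*-\theta^\flat}{16\kappa\sigma},\qquad g=\frac{V_{\theta^*}-V_{\theta^\flat}}{16\kappa\sigma}.$$
Since $|\theta^*-\theta^\flat|\le2\sigma$, we have $|u|\le1/8$. By Lemma 2(b), also $\|g\|_{\xi'}\le1/8$.

**Lemma 3.** *If $(\theta,\sigma)$ is good and $\mathrm{Err}\le1$, then $\|Q_u\|_{2k}^{2k}\le2\cdot4^{-k}$.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *Under the same conditions, $\|g-\chi^\top c(u)\|_{\xi'}\le\eta$ and $|c(u)|^2\le64/63$. For any $\theta^\flat$ and $s$, we also have $|\chi(s)|\le(1+\Lambda^2)^k$.*

*Proof.* See Appendix C. ∎

**Proposition 2.** *Suppose that $(\theta,\sigma)$ is good and*
$$\mathrm{Err}\le1,\qquad\|\hat K-K\|_F\le1,\qquad\|\hat N-N\|_F\le\eta/2,\qquad|\hat h-h|\le\sigma/100.\tag{7}$$
*Then Algorithm 1 returns a child within $\sigma/2$ of $\theta^*$.*

*Proof.* We first bound $\|W\|_F$. By (7), $\hat K+I\succeq K$. So for the $i$-th row $N_i$ of $N$ and any vector $y$,
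$$N_iy=\mathbb E[\bar\phi_i\,\chi^\top y]\le\|\bar\phi_i\|_{\xi'}\,|(\hat K+I)^{1/2}y|.$$
Summing over the rows and using Lemma 2(c) gives $\|N(\hat K+I)^{-1/2}\|_F\le\kappa$. Since $\hat K+I\succeq I$, it follows that $\|W\|_F\le\kappa+\eta/2\le2\kappa$. The operator norm of $\Pi_{U^\perp}W$ is therefore at most $2\kappa/\sqrt D\le\eta/2$.

Let $c=c(u)$. By Lemma 4 and (7),
$$c^\top(\hat K+I)c\le(1/8+\eta)^2+2|c|^2\le4.$$
Hence $|\Pi_{U^\perp}\hat Nc|=|\Pi_{U^\perp}W(\hat K+I)^{1/2}c|\le\eta$. Moreover, $|(\hat N-N)c|\le\eta$. As $\Sigma\preceq I$, Lemma 4 also gives $|\mathbb E[\phi(x)g(s')]-Nc|\le\eta$. Together, these three bounds yield
$$|\Pi_{U^\perp}\mathbb E[\phi(x)g(s')]|\le3\eta.$$

Next, $\|TQ_{\theta^*}-Q_{\theta^*}\|_\infty\le2\epsilon_0$, so $|G(\theta^*)-\theta^*|\le2\epsilon_0$. Applying (6) to $\theta^\flat$ and $\theta^*$, we obtain
$$|\Pi_{U^\perp}(\theta^\flat+\hat h-\theta^*)|\le0.02\sigma+48\kappa\eta\sigma+2\epsilon_0+0.01\sigma\le0.35\sigma.$$
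Finally, some $w\in\mathcal N(U)$ is within $1/4$ of $\Pi_U(\theta^*-\theta)/\sigma$. The corresponding child has error at most $\sigma\sqrt{0.35^2+0.25^2}<\sigma/2$. ∎

The contraction factor $\gamma$ has played no role so far. It is needed only to recognize a good candidate in the list.

**Proposition 3.** *Suppose some $f^\circ\in\mathcal F$ has $\|f^\circ-Q^*\|_2\le\epsilon_1$. With probability at least $1-\beta/2$, both $\|\hat f-Q^*\|_2$ and $\mathbb E_\lambda\max_a|\hat f-Q^*|$, for every covered $\lambda$, are at most $CH(4\tau+7\epsilon_1)$.*

*Proof.* See Appendix D. ∎

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\beta$, the output of Algorithm 2 satisfies*
$$\|\hat f-Q^*\|_2\le707\,CH\epsilon_0+\epsilon,\qquad\mathbb E_{s\sim\xi_0}\big[V^*(s)-V^{\hat\pi}(s)\big]\le1414\,CH^2\epsilon_0+\epsilon.$$
*With $k=O(\kappa^2|\mathcal A|\ln(2|\mathcal A|)+\ln C)$, the algorithm uses*
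$$(2\Lambda)^{O(k)}\Big(\frac{CH}\epsilon\Big)^{O(1)}\ln\frac1\beta\ \text{ samples}\qquad\text{and}\qquad(2\Lambda)^{O(k)}\Big(\frac{CH}\epsilon\Big)^{O(\kappa^4)}\ln^{O(1)}\frac1\beta\ \text{ time}.$$
*All implied constants are absolute.*

*Proof.* Consider one tree. We have $\mathbb E\|\hat\Sigma-\Sigma\|_F\le dL^2/\sqrt n\le\nu/1600$. So with probability at least $3/4$, $\frac{399}{400}\Sigma\preceq\hat\Sigma\preceq\frac{401}{400}\Sigma$, and then the new features satisfy (5). Since $\epsilon_0\le H$, we have $\|Q_{\theta^*}\|_\infty\le2H$ and thus $|\theta^*|\le3H=\sigma_0$.

Suppose level $j<J$ has a node $\theta$ with $(\theta,\sigma_j)$ good, and fix the first such node. It is independent of the samples of that level. We have $\tau<\sigma_j\le3H$, $|\theta|\le6H$ and $|\theta^\flat|\le9H$. Therefore
$$|e(v)|+2\kappa\le16\kappa H\Lambda/\tau,\qquad|\delta(\theta^\flat)|\le19H\Lambda,\qquad|\psi|^2\le(1+\Lambda^2)^k.$$
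With the bound on $|\chi|$ in Lemma 4, this shows that $\Gamma$ bounds the norms of the gradients in (2) and of the summands of $\hat h,\hat N,\hat K$.

By Lemma 1 and a variance computation, each of the four errors in (7) has expectation at most $4\Gamma/\sqrt n$. Each of the four tolerances is at least $\tau/(320\kappa)$. By Markov's inequality, (7) fails with probability at most $5120\kappa\Gamma/(\tau\sqrt n)\le1/(4J)$.

Now apply Proposition 2 level by level, until $j=J$ or $\sigma_j<100\epsilon_0$. With probability at least $1/2$, the tree contains a node within $\max(\tau,100\epsilon_0)$ of $\theta^*$. Some tree does so with probability at least $1-\beta/2$. Clipping does not increase the distance to $Q^*$, so Proposition 3 applies with $\epsilon_1=\tau+101\epsilon_0$. Its bound becomes $CH(11\tau+707\epsilon_0)$, which proves the first inequality.

Let $\lambda$ be the discounted state distribution of $\hat\pi$. The second inequality follows from
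$$\mathbb E_{\xi_0}[V^*-V^{\hat\pi}]=H\,\mathbb E_\lambda[V^*(s)-Q^*(s,\hat\pi(s))]\le2H\,\mathbb E_\lambda\max_a|\hat f-Q^*|.$$

It remains to count resources. Each tree uses $(2J+1)n$ samples and has at most $2\cdot13^{DJ}=(CH/\epsilon)^{O(\kappa^4)}$ nodes. Each expansion takes time polynomial in $n$ and $(d+1)^k$. The selection step takes time polynomial in $|\mathcal F|$, $d$, $H/\tau$ and $\ln(1/\beta)$. Its sample size is logarithmic in $|\mathcal F|$, and $\kappa^4\le C^2$. ∎

#### 4.3.1 Arbitrary Features

Take $\kappa=\sqrt C$ and note that $|\mathcal A|\le C$.

**Corollary 1.** *For arbitrary features, the guarantee of Theorem 1 is attained in time*
$$\Big(\frac{dL^2}{\nu(1-\gamma)\epsilon}\Big)^{O(C^2\ln(2C))}\ln^{O(1)}\frac1\beta .$$
*This is polynomial for every fixed $C$.*

#### 4.3.2 Light-Tailed Features

Taking $p=\max(2,\ln C)$ in (4) gives the following.

**Corollary 2.** *Suppose $\|Q_u\|_p\le(c_0p)^\ell\|Q_u\|_2$ for all $u$ and all $p\ge2$. For fixed $c_0$, $\ell\ge1/2$ and $|\mathcal A|$, the guarantee of Theorem 1 is attained in time $(\Lambda CH/\epsilon)^{O(\ln^{4\ell}(2C))}\ln^{O(1)}(1/\beta)$.*

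The condition holds with $\ell=1/2$ for sub-Gaussian features and with $\ell=1$ for log-concave features.

## 5 FURTHER ANALYSIS

### 5.1 EPISODIC PROBLEMS WITH AN ACTION GAP

Consider an undiscounted problem with stages $h=1,\dots,H$. Samples are drawn from a distribution $\mu_h=\xi_h\times\pi_b$ at each stage, and the features satisfy Assumption 2 at each stage. Assumption 1 now requires $P(\cdot|x)\le C_{\mathcal S}\xi_{h+1}$ at stage $h$, and $\xi_0\le C_{\mathcal S}\xi_1$.

**Theorem 2.** *Suppose $Q_h^*=Q_{\theta_h^*}$ for all $h$ and, for a known $M\ge1$,*
$$\mu_h\{(s,a):0<V_h^*(s)-Q^*_h(s,a)\le t\}\le Mt\quad\text{for all }h\text{ and }t>0.\tag{8}$$
*Then, with probability at least $1-\beta$, an $\epsilon$-optimal policy can be computed using time and samples $\mathrm{poly}(\Lambda,C,H,M,1/\epsilon,\ln(1/\beta))$.*

*Proof.* See Appendix E. ∎

Condition (8) is an action-gap condition in the sense of Farahmand (2011). It allows exact ties, and it holds whenever all positive gaps are at least $1/M$. As in that work, it makes the loss of a greedy policy quadratic in the estimation error.

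### 5.2 OFF-POLICY PREDICTION

The value bound in Theorem 1 uses only two properties of the map $f(s,\cdot)\mapsto V_f(s)$. It is known and $1$-Lipschitz in the maximum norm, and its value lies between $\min_af(s,a)$ and $\max_af(s,a)$. The bound therefore also holds for the action values of a given target policy. Compared with the off-policy bound of Liu et al. (2015), Assumption 1 replaces both the non-singularity of the projected equation and the matrix inequality.

## 6 SUMMARY

Under pushforward concentrability, the instability of linear Q-iteration is confined to a bounded number of directions, and these can be found with polynomials whose degree does not grow with the horizon. Off-policy control under realizability alone is therefore solvable in polynomial time for every fixed concentrability coefficient.

These are complexity results. The constants in the exponents of Theorem 1 are very large, the method does not keep the $O(d)$ cost per step of GTD, and we report no experiments. We prove no lower bound, and we do not settle the discounted case in which the features are arbitrary and $C$ grows polynomially.

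## A PROOF OF LEMMA 2

(a) We have $\max_a|f(s,a)|^q\le C_{\mathcal A}\sum_a\pi_b(a|s)|f(s,a)|^q$. Integrate this against $\lambda\le C_{\mathcal S}\xi$.

(b) Let $w=\theta-\theta'$, and let $p$ be as in (4). Since $|V_\theta-V_{\theta'}|\le\max_a|Q_w|$, part (a) gives
$$\|V_\theta-V_{\theta'}\|_{L_2(\lambda)}\le\|V_\theta-V_{\theta'}\|_{L_p(\lambda)}\le C^{1/p}\|Q_w\|_p\le\kappa\|Q_w\|_2\le\kappa|w|.$$
Taking $\lambda=P(\cdot|x)$ gives the statement about $T$.

(c) Fix $s'$ with $\xi'(s')>0$. The law of $x$ given $s'$ has density $P(s'|x)/\xi'(s')$ with respect to $\mu$, and this density is at most $C\xi(s')/\xi'(s')$. For every unit vector $w$,
$$w^\top\bar\phi(s')\le\mathbb E\big[|Q_w(x)|^p\mid s'\big]^{1/p}\le\Big(\frac{C\xi(s')}{\xi'(s')}\Big)^{1/p}\|Q_w\|_p\le\kappa\Big(\frac{\xi(s')}{\xi'(s')}\Big)^{1/p}.$$
The right side therefore bounds $|\bar\phi(s')|$. Since $2/p\le1$, Jensen's inequality gives $\mathbb E_{\xi'}(\xi/\xi')^{2/p}\le1$. ∎

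## B PROOF OF LEMMA 3

The point $v^*=(\theta^*-\theta)/\sigma$ is feasible in (1). By Lemma 2(b),
$$\big|\mathbb E[e(v^*)\mid x]\big|=\frac{|TQ_\theta-Q_{\theta^*}|(x)}\sigma\le\kappa+\frac{2\epsilon_0}\sigma\le2\kappa.$$
So $M_\pm(v^*)\preceq0$ and $\mathcal L(v^*,\bar Y)\le0$. Since $\mathrm{Err}\le1$, we get $\max_Y\mathcal L(\bar v,Y)\le1$. Choosing one dual matrix of rank one and the other zero shows that $M_\pm(\bar v)\preceq I$.

Let $Z=Q_u(x)$, so that $e(\bar v)-e(v^*)=16\kappa Z$. Then
$$\mathbb E[(\pm16\kappa Z-4\kappa)\psi\psi^\top]=M_\pm(\bar v)+M_\mp(v^*)\preceq I.$$
Define a Hilbert norm by $[q]^2=\mathbb E(q^\top\psi)^2+|q|^2$. The last display implies $|\mathbb E[Z(q^\top\psi)^2]|\le[q]^2/4$. The norm of a symmetric bilinear form is attained on the diagonal, so for all $q,q'$,
$$\mathbb E[Z(q^\top\psi)(q'^\top\psi)]\le[q][q']/4.$$

For $0\le j\le k$, let $q_j=(0,u)^{\otimes j}\otimes(1,0)^{\otimes(k-j)}$. Then $q_j^\top\psi=Z^j$ and $|q_j|=|u|^j$. For $j<k$,
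$$[q_{j+1}]^2=\mathbb E[Z\cdot Z^j\cdot Z^{j+1}]+|u|\,|q_j|\,|q_{j+1}|\le\big(\tfrac14+\tfrac18\big)[q_j][q_{j+1}].$$
Thus $[q_{j+1}]\le[q_j]/2$. As $[q_0]^2=2$, we conclude that $\mathbb EZ^{2k}\le[q_k]^2\le2\cdot4^{-k}$. ∎

## C PROOF OF LEMMA 4

Let $z(s)=(Q_u(s,a))_a$. Then $g(s)=F_s(z(s))$ and $\chi(s)^\top c(u)=B_s(z(s))$.

Suppose first that $z\in[-1,1]^{\mathcal A}$. Then $B_s(z)=\mathbb EF_s(X)$, where the coordinates $X_a$ are independent and $X_a$ is the average of $m$ independent signs with mean $z_a$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$|B_s(z)-F_s(z)|\le\mathbb E\max_a|X_a-z_a|\le\sqrt{2\ln(2|\mathcal A|)/m}.$$

Suppose now that $z$ lies outside the cube. We have $|F_s|\le1$ on the grid, and the absolute values of the Bernstein weights sum to $\prod_a\max(1,|z_a|)^m$. Since also $|F_s(z)|\le\max_a|z_a|$, we get $|B_s(z)-F_s(z)|\le2\max_a|z_a|^k$.

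Combining the two cases with Lemma 2(a) and Lemma 3,
$$\|g-\chi^\top c(u)\|_{\xi'}^2\le\frac{2\ln(2|\mathcal A|)}m+8C4^{-k}\le\frac{2\ln(2|\mathcal A|)+1}m\le\eta^2.$$
The middle step uses $8C4^{-k}\le8\cdot4^{-m}\le1/m$.

Next, $|c(u)|^2\le\sum_{j\ge0}|u|^{2j}\le64/63$. Finally, the $\ell_1$ norm of coefficient vectors is submultiplicative, and $\|\phi\|_{\ell_1}\le\sqrt d\,\Lambda\le\Lambda^2$. Hence
$$|\chi(s)|\le\prod_a\big(1+\|\phi(s,a)\|_{\ell_1}\big)^m\le(1+\Lambda^2)^k.\qquad∎$$

## D PROOF OF PROPOSITION 3

Let $\mathcal E(f)=\max_{w\in\mathcal W}\mathbb E[w\delta(f)-w^2/4]$. Each integrand is bounded by $2H^2$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$ all empirical means in step 4 are within $\tau^2$ of their expectations. We work on this event.

Put $\zeta=\|Tf^\circ-f^\circ\|_2$. By Lemma 2(a), $\zeta\le2\sqrt C\epsilon_1$. The inequality $wy-w^2/4\le y^2$ gives $\mathcal E(f^\circ)\le\zeta^2$, and therefore $\mathcal E(\hat f)\le\zeta^2+2\tau^2$.

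Let $\Delta=\hat f-f^\circ$ and $R=\|T\hat f-Tf^\circ\|_\infty\le H$. Choose a grid point $t\in[R,R+\tau]$ and let $w=(\Delta-t)_+$. Both $w$ and $-w$ belong to $\mathcal W$, so
$$\|w\|_2^2\le\mathbb E\big[w\,(\Delta-T\hat f+Tf^\circ)\big]=\mathbb E\big[w\,(\delta(f^\circ)-\delta(\hat f))\big]\le\mathcal E(f^\circ)+\mathcal E(\hat f)+\tfrac12\|w\|_2^2.$$
Thus $\|w\|_2^2\le4(\zeta^2+\tau^2)$. The same argument applies to $(-\Delta-t)_+$. Hence $\omega=\|(|\Delta|-t)_+\|_2$ is at most $3(\zeta+\tau)$.

Since $|\Delta|\le t+(|\Delta|-t)_+$, Lemma 2(a) shows that $\|\Delta\|_2$ and $\mathbb E_\lambda\max_a|\Delta|$, for every covered $\lambda$, are at most $E:=t+\sqrt C\omega$. Taking $\lambda=P(\cdot|x)$ gives $R\le\gamma E$. Therefore $E\le\gamma E+\tau+\sqrt C\omega$, that is,
$$E\le H(\tau+\sqrt C\omega)\le CH(4\tau+6\epsilon_1).$$
The error of $f^\circ$ adds at most $\sqrt C\epsilon_1$ to either quantity. ∎

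## E PROOF OF THEOREM 2

Rescale the features so that their second-moment matrix is at least $I$ at every stage and $|\phi|\le\Lambda$. Then $|\theta_h^*|\le H$. Let $\zeta=1/(3H^{3/2}\sqrt C)$, and let $\tau\le\zeta^2/2$ be fixed at the end.

We construct $\pi_H,\dots,\pi_1$ in turn, maintaining
$$\mathbb E_{s\sim\lambda}\big[V_j^*(s)-Q_j^*(s,\pi_j(s))\big]\le\tau\quad\text{for all distributions }\lambda\le C_{\mathcal S}\xi_j.\tag{9}$$
Suppose that (9) holds for all $j>h$.

*Linear equations.* For $u=(u_h,\dots,u_H)$, put $u_{H+1}=0$. A sample from stage $j\ge h$ defines a vector $z$, with $|z|\le2\Lambda$, by
$$z^\top u=Q_{u_j}(x)-Q_{u_{j+1}}(s',\pi_{j+1}(s')).$$
By (9), the vector $\theta^*=(\theta_h^*,\dots,\theta_H^*)$ satisfies $|\mathbb E[z^\top\theta^*-r\mid x]|\le\tau$.

A *test* is a stage $j$ together with a function $w(x)$ bounded by $\Lambda$. It defines $y=\mathbb E[wz]$ and $b=\mathbb E[wr]$, which satisfy $|y^\top\theta^*-b|\le\Lambda\tau$. The *tests of a unit vector* $u$ are
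$$w_{j,t}=\operatorname{sign}(Q_{u_j})\,(|Q_{u_j}|-t)_+,\qquad h\le j\le H,\quad t\in\zeta\mathbb Z\cap[0,\Lambda+\zeta].$$
There are at most $n_0=H(\Lambda/\zeta+2)$ of them.

*One test of $u$ has $y^\top u\ge\zeta^2$.* Let $R_j=\sup_x|\mathbb E[Q_{u_{j+1}}(s',\pi_{j+1}(s'))\mid x]|\le\Lambda$, and choose a grid point $t_j\in[R_j,R_j+\zeta]$. The test $w_j=w_{j,t_j}$ has $y^\top u\ge\|w_j\|_2^2$.

Suppose that $\|w_j\|_2<\zeta$ for all $j$. We have $|Q_{u_j}|\le t_j+|w_j|$, so Lemma 2(a) gives $R_{j-1}\le R_j+2\sqrt C\zeta$ for $j>h$. Since $R_H=0$,
$$|u_j|\le\|Q_{u_j}\|_2\le R_j+2\zeta\le2H\sqrt C\zeta.$$
Then $|u|\le2/3$, a contradiction.

*Collecting tests.* For each collected test, we estimate $y$ and $b$ to accuracy $\tau$ on fresh samples. Let $\Omega=\sum\hat y\hat y^\top$, initially zero, and let $\lambda_0=\zeta^4/8$. While $\Omega$ has a unit eigenvector $u$ with eigenvalue below $\lambda_0$, add all tests of $u$. One of them has $\hat y^\top u\ge\zeta^2/2$, so
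$$\hat y^\top(\Omega+\lambda_0I)^{-1}\hat y\ge\frac{(\hat y^\top u)^2}{u^\top(\Omega+\lambda_0I)u}\ge1.$$
Thus $\det(\Omega+\lambda_0I)$ at least doubles in each round. Since $|\hat y|\le3\Lambda^2$, after $i$ rounds we have $2^i\le(1+9in_0\Lambda^4/\lambda_0)^{dH}$. The loop therefore ends with at most $n_1=\mathrm{poly}(\Lambda,C,H)$ tests, and $n_1$ does not depend on $\tau$.

*Closing the induction.* Let $\hat\theta$ be the least-squares solution of the equations $\hat y^\top\theta=\hat b$. Since $\Omega\succeq\lambda_0I$,
$$\|Q_{\hat\theta_h}-Q_h^*\|_\infty\le\Lambda|\hat\theta-\theta^*|\le\Lambda\sqrt{n_1/\lambda_0}\,(\Lambda+H^{3/2}+1)\,\tau=:P_0\tau.$$
Let $\pi_h$ be greedy for $Q_{\hat\theta_h}$. Its gap is at most $2P_0\tau$ at every state. By (8) and coverage, the gap is positive with $\lambda$-probability at most $2CMP_0\tau$. So the left side of (9) at stage $h$ is at most $4CMP_0^2\tau^2$. This is at most $\tau$ if we set
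$$\tau=\min\Big\{\frac{\zeta^2}2,\ \frac\epsilon H,\ \frac1{4CMP_0^2}\Big\}.$$

Summing (9) over the stages shows that the resulting policy loses at most $H\tau\le\epsilon$. In total, at most $Hn_1$ tests are estimated, and we abort if this count is exceeded. By Hoeffding's inequality and a union bound, polynomially many samples make all the estimates $\tau$-accurate with probability at least $1-\beta$. ∎
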